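# For margin bounds, counting sign patterns is simpler than covering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Bartlett's theorem that generalization in classification is controlled by the fat-shattering dimension, and hence, for a sigmoid network, by the size of its weights. The proof rests on one inequality, obtained by multiplying out two products. It uses no double sample, covering numbers or contraction principle, and its only combinatorial ingredient is Sauer's lemma for binary vectors. It gives Bartlett's margin bound with one logarithmic factor fewer, and with the dimension measured at scale $\gamma/2$ in place of $\gamma/16$. The same inequality proves his bound for linear combinations. Together these give his rate $O((cA)^{\ell(\ell+1)/2}\sqrt{(\log n)/m})$, up to log factors, for $\ell$-layer networks with weight bound $A$, $n$ inputs and $m$ training examples.

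## 1 Introduction

Bartlett [5] showed that a network with small weights generalizes well if it classifies most training examples with a large margin, however many units it has. His main theorem bounds misclassification probability, for any class of real-valued functions, in terms of the fat-shattering dimension. A second theorem bounds this dimension for linear combinations, and can be applied layer by layer. Both proofs depend on the covering number bound of Alon, Ben-David, Cesa-Bianchi and Haussler [2].

Covers enter for the following reason. Sauer's lemma counts the classifications of a sample that can be made with a large margin at *every* point. A typical hypothesis has a small margin somewhere, so a union bound over these classifications misses it. Earlier proofs therefore construct a larger set that has a representative for every hypothesis.

This paper shows that the construction can be omitted. We expand an exponential moment as a sum over subsets of the sample. Each term involves only classifications that have a large margin throughout its subset, and Sauer's lemma counts exactly these.

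Section 2 states the margin bound, and Section 3 states the results for networks. Section 4 contains complete proofs.

## 2 Notation and the margin bound

Let $P$ be a probability distribution on $X\times\{-1,1\}$, and let $(x_1,y_1),\dots,(x_m,y_m)$ be drawn independently from $P$. Let $H$ be a nonempty class of real-valued functions on $X$. As usual, the events and suprema that appear are assumed measurable. With $\operatorname{sgn}(0)=1$, write

$$\operatorname{er}_P(h)=P\{\operatorname{sgn}(h(x))\ne y\},\qquad \widehat{\operatorname{er}}_\gamma(h)=\frac1m\,|\{i:y_ih(x_i)<\gamma\}|.$$

The condition $y_ih(x_i)<\gamma$ holds exactly when $h(x_i)$ has the wrong sign or has magnitude below $\gamma$, so $\widehat{\operatorname{er}}_\gamma$ is the error estimate of [5].

Given pairs $(x_1,r_1),\dots,(x_k,r_k)$ in $X\times\mathbb R$ and $\gamma>0$, call $b\in\{-1,1\}^k$ a *$\gamma$-pattern* of $H$ if some $h\in H$ satisfies

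$$b_i\,(h(x_i)-r_i)\ge\gamma\quad\text{for all } i.$$

The fat-shattering dimension $\operatorname{fat}_H(\gamma)$ is the largest $k$ for which some $k$ pairs have all $2^k$ patterns. Let $\Pi_H(\gamma,m)$ be the largest number of $\gamma$-patterns on at most $m$ pairs. Both quantities are nonincreasing in $\gamma$.

The patterns form an ordinary set of binary vectors, so Sauer's lemma (Lemma 5 below) gives

$$\Pi_H(\gamma,m)\le\sum_{j=0}^{d}\binom mj,\qquad d=\operatorname{fat}_H(\gamma).\tag{1}$$

This sum is at most $(m+1)^d$, and it is at most $(em/d)^d$ when $1\le d\le m$.

**Theorem 1** *Let $\gamma>0$ and $0<\delta<1$. With probability at least $1-\delta$, every $h\in H$ satisfies $\operatorname{er}_P(h)<\widehat{\operatorname{er}}_\gamma(h)+\epsilon$, where*

$$\epsilon^2=\frac2m\left(\ln\Pi_H(\gamma/2,m)+\ln\frac1\delta\right).$$

*In particular, if $\operatorname{fat}_H(\gamma/2)\le d$ for an integer $1\le d\le m$, the conclusion holds with*

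$$\epsilon^2=\frac2m\left(d\ln\frac{em}{d}+\ln\frac1\delta\right).\tag{2}$$

### 2.1 Comments

Theorem 1 of [5] has the same conclusion with

$$\epsilon^2=\frac2m\left(d\ln\frac{50em}{d}\,\log_2(1250m)+\ln\frac4\delta\right),\qquad d=\operatorname{fat}_H(\gamma/16).$$

Since $\operatorname{fat}_H(\gamma/2)\le\operatorname{fat}_H(\gamma/16)$, this follows from (2), constants included. (If $d=0$, then $\Pi_H=1$. The formula is meant for $d\le m$, and already exceeds 1 at $d=m$.)

The proof in [5] introduces a second sample, permutes the double sample at random, and covers a truncated class in the supremum norm. It then applies Hoeffding's inequality to each element of the cover, and bounds the size of the cover by quantizing and invoking [2].

The shortest route we know from later work replaces this last step with the disambiguation theorem of Alon, Hanneke, Holzman and Moran [3], which completes partial classifications by a weighted halving argument. Aiyer *et al.* [1] prove uniform convergence in this way. That route still needs the double sample, the symmetrization and the set of representatives. It also keeps the second logarithm, because such sets can have superpolynomial size even in dimension one [3]. Lemma 6 below replaces all of these steps.

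By applying chaining to refined covers, Alon, Hanneke, Moran and Waknine [4] and Zou [17] have removed every logarithm from closely related bounds. Their arguments are much longer, and we do not match their rates.

The proof of Lemma 6 has two steps, each with antecedents. The first reads a product of error probabilities as the probability that several unseen points are misclassified. This descends from the double sample of Vapnik and Chervonenkis [16]. Its closest relative is a moment identity used by Hanneke and Kontorovich [9] for support vector machines with no training errors. In our version, the unseen points are other members of the same sample. The second step passes from moments of products to a tail bound, as in the proofs of Chernoff bounds by Panconesi and Srinivasan [14] and Impagliazzo and Kabanets [11], and it uses Hoeffding's convexity inequality [10]. What we believe to be new is inequality (6), which joins the two steps with the supremum over $H$ inside the expectation.

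## 3 Bounds for linear combinations and neural networks

For a class $F$ and $A>0$, let $\operatorname{lin}_A(F)$ be the set of finite sums $\sum_j w_jf_j$ with $f_j\in F$ and $\sum_j|w_j|\le A$.

**Theorem 2** *Let $F$ be a nonempty class of functions from $X$ to $[-M/2,M/2]$ with $F=-F$, and let $H=\operatorname{lin}_A(F)$. Every positive integer $k\le\operatorname{fat}_H(\gamma)$ satisfies*

$$k\le 8\left(\frac{MA}{\gamma}\right)^2\ln\Pi_F\!\left(\frac{\gamma}{4A},k\right).\tag{3}$$

*Consequently, if $d=\operatorname{fat}_F(\gamma/(4A))$ and $\gamma\le MA/2$, then*

$$\operatorname{fat}_H(\gamma)\le 32\,d\left(\frac{MA}{\gamma}\right)^2\ln\frac{4MA}{\gamma}.\tag{4}$$

For $\gamma>MA/2$ the dimension is zero. Thus (4) implies Theorem 2 of [5], which has the scale $\gamma/(32A)$ and the factor $\log^2(MAd/\gamma)$. A bound with one logarithm can also be deduced from the entropy theorem of Mendelson and Vershynin [13].

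Now let $X\subseteq\mathbb R^n$. Fix a bounded Lipschitz function $\sigma:\mathbb R\to\mathbb R$, and let $L\ge1$ bound both its magnitude and its Lipschitz constant. Let $H_1$ be a class of first-layer units $x\mapsto\sigma(w\cdot x)$, and define

$$F_1=\{\pm1\}\cup\pm H_1,\qquad H_{j+1}=\sigma\circ\operatorname{lin}_A(F_j),\qquad F_{j+1}=F_j\cup\pm H_{j+1}.$$

Then $H_\ell$ is the class of depth $\ell$ networks. A unit beyond the first layer may read any number of units from any earlier layers, and a constant, with weights of total magnitude at most $A$.

**Corollary 3** *Let $A\ge1$, $0<\gamma\le1$ and $c=8L^2$. Consider two cases.*

*(a) The first-layer weights are arbitrary and $\sigma$ is monotone. Put*

$$D=4n\,(cA)^{\ell(\ell-1)}/\gamma^{2(\ell-1)}.$$

*(b) The first-layer weights satisfy $\|w\|_1\le A$, and $\|x\|_\infty\le B$ on $X$, where $B\ge1$. Put*

$$D=B^2(cA)^{\ell(\ell+1)}\ln(2n)/\gamma^{2\ell}.$$

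*In both cases, $\ln\Pi_{H_\ell}(\gamma,m)\le D\ln^\ell(mD)$ for all $m\ge1$. Hence, for fixed $\ell$, $\operatorname{fat}_{H_\ell}(\gamma)=O(D\ln^\ell D)$.*

This gives Corollaries 3 and 4 of [5]. Monotonicity is not stated there, but case (a) needs some such assumption, since the functions $x\mapsto\sin(wx)$ have infinite fat-shattering dimension at scale $1/2$.

Substituting into Theorem 1 gives the network bound announced in the abstract of [5].

**Corollary 4** *In either case of Corollary 3, let $D$ be evaluated at $\gamma/2$. With probability at least $1-\delta$, every $h\in H_\ell$ satisfies*

$$\operatorname{er}_P(h)<\widehat{\operatorname{er}}_\gamma(h)+\sqrt{\frac2m\left(D\ln^\ell(mD)+\ln\frac1\delta\right)}.$$

*In case (b), for fixed $B$, $\gamma$ and $\delta$, the last term is $O((cA)^{\ell(\ell+1)/2}\sqrt{\ln(2n)/m})$ up to log factors.*

### 3.1 Comments

As Bartlett observes, for $\gamma<1$ the estimate $\widehat{\operatorname{er}}_\gamma(h)$ is at most the mean squared training error divided by $(1-\gamma)^2$. Corollary 4 therefore applies to any network with small weights and small squared error.

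The usual modern treatment of these networks is through Rademacher averages, following Koltchinskii and Panchenko [12] and Bartlett and Mendelson [7]. It combines the bounded differences inequality, symmetrization, the contraction principle and a maximal inequality. It gives a better dependence on depth than [5], with an exponent linear in $\ell$, whereas we recover Bartlett's exponent. To reach Theorems 1 and 2, however, that method needs a further result that bounds Rademacher averages by the fat-shattering dimension, and covering numbers return at that point. Here one lemma serves for both theorems.

## 4 Proofs

### 4.1 Proof of Theorem 1

We include the standard proof of Sauer's lemma [15] for completeness. A set $V\subseteq\{-1,1\}^k$ *shatters* a set $S$ of coordinates if its projection on $S$ is all of $\{-1,1\}^S$.

**Lemma 5 (Sauer)** *$V$ shatters at least $|V|$ sets. In particular, if it shatters no set of size greater than $d$, then $|V|\le\sum_{j\le d}\binom kj$.*

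*Proof.* The case $k=0$ is trivial. For $k\ge1$, split $V$ into two parts according to the last coordinate, and apply induction to each part on the first $k-1$ coordinates. A set $S$ shattered by either part is shattered by $V$. If $S$ is shattered by both, then $V$ also shatters $S\cup\{k\}$. ∎

The next lemma is the main step.

**Lemma 6** *Let $z_i=(x_i,y_i,t_i)$, $i=1,\dots,m$, be independent random elements of $X\times\{-1,1\}\times\mathbb R$, and let $\alpha>0$. Call $h$* high *at $i$ if $y_ih(x_i)\ge t_i+\alpha$, and* low *at $i$ if $y_ih(x_i)\le t_i-\alpha$. Put*

$$u_i(h)=\mathbf 1[h\text{ is high at }i]+\Pr(h\text{ is low at }i),\qquad \Delta=\sup_{h\in H}\sum_{i=1}^m\,(u_i(h)-1).$$

*Then, for all $\lambda>0$,*

$$\mathbb E\,e^{\lambda\Delta}\le\Pi_H(\alpha,m)\,e^{\lambda^2m/2}.\tag{5}$$

*Proof.* Write $N=\Pi_H(\alpha,m)$. We first show that every $S\subseteq\{1,\dots,m\}$ satisfies

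$$\mathbb E\,\sup_{h\in H}\prod_{i\in S}u_i(h)\le N.\tag{6}$$

For $T\subseteq S$, let $E_T$ be the event that some member of $H$ is high throughout $T$ and low throughout $S\setminus T$. This says that the vector equal to $y_i$ on $T$ and $-y_i$ on $S\setminus T$ is an $\alpha$-pattern on the pairs $(x_i,y_it_i)$, $i\in S$. So at most $N$ of the events $E_T$ occur at once.

Multiplying out,

$$\prod_{i\in S}u_i(h)=\sum_{T\subseteq S}\ \prod_{i\in T}\mathbf 1[h\text{ is high at }i]\prod_{i\in S\setminus T}\Pr(h\text{ is low at }i)\ \le\ \sum_{T\subseteq S}\Pr\big(E_T\mid (z_i)_{i\in T}\big).$$

Indeed, by independence, the term indexed by $T$ is the probability that $h$ itself witnesses $E_T$, when $(z_i)_{i\in T}$ is held fixed and the other variables are integrated out. The right side does not depend on $h$, and its expectation is $\sum_T\Pr(E_T)\le N$. This proves (6).

For $0\le u\le2$ we have $e^{\lambda(u-1)}\le e^{-\lambda}+u\sinh\lambda$, since the left side is convex and equality holds at both endpoints. Multiplying out again and using (6),

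$$\mathbb E\,e^{\lambda\Delta}\le\sum_{S}e^{-\lambda(m-|S|)}(\sinh\lambda)^{|S|}\;\mathbb E\sup_{h}\prod_{i\in S}u_i(h)\le N\,(e^{-\lambda}+\sinh\lambda)^m.$$

Finally, $e^{-\lambda}+\sinh\lambda=\cosh\lambda\le e^{\lambda^2/2}$. ∎

To prove Theorem 1, apply the lemma to the training sample with $t_i=\alpha=\gamma/2$. Then high means $y_ih(x_i)\ge\gamma$, and low means $y_ih(x_i)\le0$, which includes every misclassification. Hence $m(\operatorname{er}_P(h)-\widehat{\operatorname{er}}_\gamma(h))\le\Delta$ for all $h$. Markov's inequality and (5), with $\lambda=\epsilon$, give

$$\Pr(\Delta\ge m\epsilon)\le\Pi_H(\gamma/2,m)\,e^{-m\epsilon^2/2}=\delta.$$

Formula (2) follows from (1). ∎

### 4.2 Proof of Theorem 2

We use two familiar devices. Shattering forces correlation with random signs (see [8]), and a random threshold turns a real value into a probability (see [6]).

Suppose that $H$ has all $2^k$ $\gamma$-patterns on $(x_1,r_1),\dots,(x_k,r_k)$, and let $h_y$ realize the pattern $y$. Then $\sum_iy_i(h_y-h_{-y})(x_i)\ge2k\gamma$. Since $h_y-h_{-y}\in\operatorname{lin}_{2A}(F)$ and $F=-F$, some $f_y\in F$ satisfies

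$$\sum_{i=1}^k y_if_y(x_i)\ge k\gamma/A.$$

Apply Lemma 6 to $F$ with $\alpha=\gamma/(4A)$. Keep the $x_i$ fixed, and choose the $y_i$ uniformly from $\{-1,1\}$ and the $t_i$ uniformly from $[-M/2,M/2]$, all independently. For each $f\in F$,

$$\Pr(f\text{ is high at }i\mid y)\ge\frac12+\frac{y_if(x_i)-\alpha}{M},\qquad \Pr(f\text{ is low at }i\mid y)\ge\frac12-\frac{y_if(x_i)+\alpha}{M}.$$

Averaging the second inequality over $y$ gives $\Pr(f\text{ is low at }i)\ge\frac12-\frac\alpha M$ for every $f$. Now condition on $y$, and bound the supremum in $\Delta$ from below by its value at $f_y$:

$$\mathbb E[\Delta\mid y]\ge\sum_{i=1}^k\frac{y_if_y(x_i)-2\alpha}{M}\ge k\eta,\qquad\text{where }\eta=\frac{\gamma}{2MA}.$$

Jensen's inequality and (5), with $\lambda=\eta$, give $e^{k\eta^2}\le\Pi_F(\alpha,k)\,e^{k\eta^2/2}$. This is (3).

For (4), put $K=8(MA/\gamma)^2\ge32$. If $d=0$, then (1) and (3) show that no positive $k$ is possible. If $k\le d$, there is nothing to prove. Otherwise (1) and (3) show that $s=k/d$ satisfies

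$$s\le K\ln(es)\le K\ln(2K)+s/2,$$

where we used $\ln(ev)\le v$ at $v=s/(2K)$. So $k\le2Kd\ln(2K)$, which is (4). ∎

### 4.3 Proof of Corollary 3

We first pass patterns through $\sigma$.

**Lemma 7** *If the functions in $G$ take values in $[-R,R]$, then $\Pi_{\sigma\circ G}(\gamma,m)\le\Pi_G(\gamma/L,Jm)$, where $J=1+\lfloor2RL/\gamma\rfloor$. If $\sigma$ is monotone, this holds with $J=1$ and no bound on $G$.*

*Proof.* Given at most $m$ pairs $(x_i,r_i)$, let $T_i$ be a maximal set of solutions of $\sigma(t)=r_i$ in $[-R,R]$ with pairwise distances at least $\gamma/L$. Then $|T_i|\le J$. If $\sigma\circ g$ realizes a $\gamma$-pattern, then $g(x_i)$ is at distance at least $\gamma/L$ from every solution. So $g$ realizes a $(\gamma/L)$-pattern on the pairs $(x_i,t)$, $t\in T_i$.

Suppose that $\sigma\circ g$ and $\sigma\circ g'$ realize patterns that differ at $i$. By continuity, a solution lies between $g(x_i)$ and $g'(x_i)$, at distance at least $\gamma/L$ from both. By maximality, some $t\in T_i$ is at distance less than $\gamma/L$ from that solution, so $t$ also lies between them. Hence the patterns of $g$ and $g'$ differ.

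For monotone $\sigma$, every real solution lies between $g(x_i)$ and $g'(x_i)$, so it suffices to put one solution in $T_i$, if there is one. ∎

Since $m$ pairs involve at most $m$ points, we may assume $|X|\le m$. Pairs that have all patterns cannot repeat a point, so every fat-shattering dimension is then at most $m$.

Put $q=4LA$. Let $F=-F$ be a class bounded in magnitude by $C$, and let $G=\operatorname{lin}_A(F)$. For $\beta>0$, Lemma 7 and (1), followed by (3), give

$$\ln\Pi_{\sigma\circ G}(q\beta,m)\le\operatorname{fat}_G(4A\beta)\,\ln\big(m(2+C/\beta)\big)\le\frac{2C^2}{\beta^2}\,\ln\big(m(2+C/\beta)\big)\,\ln\Pi_F(\beta,m).\tag{7}$$

We apply this at the scales $\gamma_j=\gamma/q^{\ell-j}$, $0\le j\le\ell$. Put $\Lambda=\ln(mD)\ge1$. In each application $2+C/\beta\le D$, so the first logarithm on the right of (7) is at most $\Lambda$.

Let $N_j=\Pi_{F_j}(\gamma_j,m)$ and $K_j=2\Lambda(L/\gamma_j)^2\ge2$. The number of patterns is subadditive under unions and unchanged by negating a class. So (7) gives $N_{j+1}\le N_j+2N_j^{K_j}$, and hence $3N_{j+1}\le(3N_j)^{K_j}$, for $1\le j<\ell$. Therefore

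$$\ln\Pi_{H_\ell}(\gamma,m)\le\ln(3N_1)\prod_{j=1}^{\ell-1}K_j=\ln(3N_1)\left(\frac{2L^2\Lambda}{\gamma^2}\right)^{\ell-1}q^{\ell(\ell-1)}.\tag{8}$$

It remains to bound $\ln(3N_1)\le\ln12+\ln\Pi_{H_1}(\gamma_1,m)$.

In case (a), linear functions on $\mathbb R^n$ have fat-shattering dimension at most $n$ at every scale. Indeed, any $n+1$ points satisfy a nontrivial relation $\sum a_ix_i=0$. If linear functions $h$ and $h'$ realized the pattern $(\operatorname{sgn}a_i)_i$ and its negative, we would have $\sum a_i(h-h')(x_i)>0$, which is impossible. Lemma 7 and (1) now give $\Pi_{H_1}(\gamma_1,m)\le(m+1)^n$, so $\ln(3N_1)\le4n\Lambda$.

In case (b), apply (7) to the class of $2n$ signed coordinate functions, which has at most $2n$ patterns, with $C=B$ and $\beta=\gamma_0$. Since $B/\gamma_0\ge4$, this gives $\ln(3N_1)\le3\Lambda(Bq^\ell/\gamma)^2\ln(2n)$.

Since $cA=2Lq$, the right side of (8) is at most $D\Lambda^\ell$ in both cases. Finally, if $1\le k\le\operatorname{fat}_{H_\ell}(\gamma)$, taking $m=k$ gives $k\ln2\le D\ln^\ell(kD)$. For fixed $\ell$, this implies $k=O(D\ln^\ell D)$. ∎

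## References

[1] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44(4):615–631, 1997.

[3] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science*, 2021.

[4] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[5] P. L. Bartlett. For valid generalization, the size of the weights is more important than the size of the network. In *Advances in Neural Information Processing Systems 9*, 1997.

[6] P. L. Bartlett and P. M. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. *J. Comput. System Sci.*, 56(2):174–190, 1998.

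[7] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.*, 3:463–482, 2002.

[8] L. Gurvits. A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. In *Proc. Algorithmic Learning Theory*, 1997.

[9] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[11] R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. In *Proc. APPROX-RANDOM*, 2010.

[12] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.*, 30(1):1–50, 2002.

[13] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 152:37–55, 2003.

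[14] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Comput.*, 26(2):350–368, 1997.

[15] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

[16] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2):264–280, 1971.

[17] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
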